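# Maxisets containing those of all linear procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the maxiset of a single procedure can contain the maxisets of all linear procedures, whatever their weights. We consider the heteroscedastic white noise model with polynomial noise levels, the trigonometric basis and the $L_p$-risk. Up to logarithmic factors, the answer is positive if and only if $2\le p\le 4$. For every other $p$, we find the exact exponent of the best possible rate. The main tool is an oracle inequality for best $n$-term approximation in $L_p$. It holds for $p<4$ in every uniformly bounded orthonormal system, with the same logarithmic factor as in $L_2$, and it fails for $p>4$.

*Key words:* heteroscedastic white noise model, kernel selection, linear estimators, maxisets, non linear approximation, oracle inequalities

## 1 Introduction

The maxiset of a procedure is the set of all functions on which it converges at a prescribed rate (Kerkyacharian and Picard (2000)). One procedure outperforms another when its maxiset is the larger. Rivoirard (2004) used this criterion to compare linear and non linear estimates in the model

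$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad \xi_k\overset{iid}{\sim}\mathcal N(0,1),\quad k\in\mathbb N^*,\tag{1}$$

where the $\theta_k$'s are the coefficients of a function $f$ in a basis $(\psi_k)$ and the $\sigma_k$'s are known. The linear estimates are

$$\hat f^\lambda=\sum_k\lambda_kx_k\psi_k,\tag{2}$$

with non random weights $\lambda_k$. He proved that the usual non increasing weights lead to spaces of Besov type, which are embedded in the maxiset of thresholding. His results for the $L_p$-risk concern wavelet bases, which are unconditional and satisfy a superconcentration inequality.

In an inverse problem, however, the basis is imposed by the operator. For a convolution it is the trigonometric basis, which is not unconditional in $L_p$ when $p\ne2$. Nor do the weights have to be monotone: in this basis, (2) covers kernel smoothing with any even kernel. This raises two questions:

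- is there one procedure that outperforms all linear procedures?
- if not, what is the best rate that can be guaranteed on the union of their maxisets?

We answer both, up to logarithmic factors, for every $1\le p<\infty$. Take first $\sigma_k=1$ and $N$ coefficients, and suppose that some unknown weights give the risk $y\varepsilon$ at $f$, with $y\geq 1$. Then the best risk that can be guaranteed is $y^{\gamma}\varepsilon$, where

$$\gamma=\begin{cases}\dfrac{2p}{3p-2}&\text{if }1\le p\le2,\\[2mm] 1&\text{if }2\le p\le4,\\[1mm] 2-\dfrac4p&\text{if }p\ge4\end{cases}\tag{3}$$

(Theorem 2). For $2\le p<4$, the price of competing with all weights is exactly $\sqrt{\log N}$, and we identify the maxiset of the procedure that does so (Theorem 3). For $\sigma_k$ of order $k^b$, we compute the exponent of the best rate on the union of all linear maxisets. It equals the linear exponent if and only if $2\le p\le 4$ (Theorem 4).

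The two critical values have different causes. For $p<2$, a linear estimate can rebuild a weak, spread out signal from a tall spike whose $L_p$-norm is small. For $p>4$, many undetectable coefficients can add up to a peak that is too narrow to be detected but is large in $L_p$.

For $p=2$, the first question is settled by the oracle inequality of Donoho and Johnstone (1994) for thresholding, and the maxisets of model selection were found by Autin, Le Pennec, Loubes and Rivoirard (2010). For $p\neq 2$, thresholding of Fourier coefficients can lose a polynomial factor even without noise (Temlyakov (1998)). Selection rules such as that of Goldenshluger and Lepski (2011) apply to every $p$, but they use bounds on the $L_1$-norms of the kernels and on the complexity of the family. Adaptation to an unknown filter has been studied for quadratic and pointwise losses by Harchaoui, Juditsky, Nemirovski and Ostrovskii (2015, 2018), who showed that the pointwise loss carries a polynomial price. To our knowledge, the range $2\le p\le4$ and the exponents outside it are new.

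Section 2 introduces the function spaces. Section 3 constructs the estimator and proves the oracle inequalities, and section 4 deals with maxisets.

## 2 Model and function spaces

We fix $1\le p<\infty$, with conjugate exponent $p'$, and a real orthonormal system $(\psi_k)$ on $[0,1]$ such that $\|\psi_k\|_\infty\le A$ for all $k$. We observe (1) with $f\in L_p$ and $\theta_k=\langle f,\psi_k\rangle$. The maxiset of a procedure $(\hat f_\varepsilon)$ for the rate $\rho_\varepsilon$ is the set of $f\in L_p$ such that $\mathbb E\|\hat f_\varepsilon-f\|_p=O(\rho_\varepsilon)$ as $\varepsilon\to0$. In a linear procedure, the weights are any finitely supported real sequences $\lambda(\varepsilon)$. We put $f^\lambda=\sum_k\lambda_k\theta_k\psi_k$.

Our main example is the trigonometric basis:
$$\psi_1=1,\qquad \psi_{2l}(x)=\sqrt2\cos(2\pi lx),\qquad \psi_{2l+1}(x)=\sqrt2\sin(2\pi lx).$$
We write $\varphi_l=\psi_{2l}$ for the cosine of frequency $l$.

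**Notations:** The coefficients of a function $g$ are $g_k=\langle g,\psi_k\rangle$. For a finite combination $h$ of the $\psi_k$'s, $|h|_0$ is the number of its non zero coefficients. The span of $\psi_1,\dots,\psi_N$ is $E_N$, and $P_N$ is the orthogonal projection onto it. Positive constants $c,C$ may change from line to line. In section 3, and in the inequalities of this section, they depend only on $p$ and $A$. Given $s>0$, we always set $\alpha=2s/(2s+1)$.

We shall use three classical facts (see Zygmund (1959) for the first two).

- For $p\le2$, the Hausdorff-Young inequality gives $\|(g_k)\|_{l_{p'}}\le A\|g\|_p$.
- For the trigonometric basis, the norm of $P_N$ on $L_p$ is at most $C\log(N+1)$, and at most $C$ if $p>1$.
- For independent random bounded functions $X_i$, symmetrization and Khintchine's inequality give

$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_p\le C\Big(\sum_i\mathbb E\|X_i\|_\infty^2\Big)^{1/2}.\tag{4}$$

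**Definition 1** *For an integer $n\ge0$ and real numbers $m,t>0$, let*

$$d_n(f)=\inf_{|h|_0\le n}\|f-h\|_p,\qquad \Phi_t(f)=\inf_{n\ge0}\big(d_n(f)+t\sqrt n\big),$$

$$e^\sigma_m(f)=\inf\Big\{\|f-f^\lambda\|_p:\ \sum_k\sigma_k^2\lambda_k^2\le m\Big\}.$$

*We write $e_m$ when the $\sigma_k$'s are replaced by $1$. For $s,\eta>0$, we define the following subsets of $L_p$:*

$$\mathcal N_p^s=\Big\{f:\ \sup_{n}n^sd_n(f)<\infty\Big\},\qquad \mathcal L_p^s(\sigma)=\Big\{f:\ \sup_{m>0}m^se_m^\sigma(f)<\infty\Big\},$$

$$\mathcal B^\eta_{p,\infty}=\Big\{f:\ \sup_NN^\eta\inf_{h\in E_N}\|f-h\|_p<\infty\Big\},\qquad \mathcal B_p^+=\bigcup_{\eta>0}\mathcal B^\eta_{p,\infty}.$$

It is immediate that $f\in\mathcal N^s_p$ if and only if $\Phi_t(f)=O(t^\alpha)$ as $t\to0$. As in the maxiset of thresholding, the spaces $\mathcal B^\eta_{p,\infty}$ only serve to control very high frequencies. The role of $\mathcal L^s_p(\sigma)$ is the following.

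**Proposition 1** *Up to constant factors, $\mathbb E\|\hat f^\lambda-f\|_p$ is equal to*
$$\|f-f^\lambda\|_p+\varepsilon\Big(\sum_k\sigma_k^2\lambda_k^2\Big)^{1/2}.$$
*The union of the maxisets of all linear procedures for the rate $\varepsilon^\alpha$ is $\mathcal L_p^s(\sigma)$.*

**Proof of Proposition 1:** Let $W=\sum_k\sigma_k\lambda_k\xi_k\psi_k$ and $v^2=\sum_k\sigma_k^2\lambda_k^2$. The upper bound follows from (4). Since $W$ is symmetric, the risk is at least $\max(\|f-f^\lambda\|_p,\ \varepsilon\mathbb E\|W\|_p)$. The standard deviation $S(x)$ of $W(x)$ satisfies $S\le Av$ and $\int S^2=v^2$. Hence $\mathbb E\|W\|_1=\sqrt{2/\pi}\int S\ge cv$. The last statement follows by matching $m$ with a constant multiple of $\varepsilon^{-2/(2s+1)}$. □

Next we compare the bias of linear estimates with $n$-term approximation. This is where the value $p=2$ appears.

**Lemma 1** *Let $f\in L_p$ and $n\ge0$. If $p\ge2$, then $d_n(f)\le Ce_{(n+1)/8}(f)$. If $p<2$, then for every $m>0$,*

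$$d_n(f)\le e_m(f)+4A\sqrt m\,(n+1)^{-1/p'}e_{(n+1)/8}(f).$$

**Proof of Lemma 1:** Let $\sum\lambda_k^2\le(n+1)/8$, $g=f-f^\lambda$ and $S=\{k:|\lambda_k|>1/2\}$. Then $|S|\le n/2$, and $|\theta_k|\le2|g_k|$ for $k\notin S$.

Suppose that $p\ge2$, and let $h=\sum_{k\notin S}\lambda_k\theta_k\psi_k$. By the Cauchy-Schwarz inequality, $R=\sum|h_k|\le\sqrt{n+1}\,\|g\|_p$. We use Maurey's sampling argument (Pisier (1981)). Average $\lceil n/2\rceil$ independent copies of the random function equal to $R\,\mathrm{sign}(h_k)\psi_k$ with probability $|h_k|/R$. By (4), some realization is within $CR/\sqrt{n+1}$ of $h$. For $n=0$, the zero function has this property. Adding the terms of $f^\lambda$ indexed by $S$ gives $d_n(f)\le C\|g\|_p$.

Suppose that $p<2$. If $n+1$ coefficients satisfy $|\theta_k|\ge a$, at least half of them are outside $S$. The Hausdorff-Young inequality then gives $a(n+1)^{1/p'}\le4A\|g\|_p$. So the set $S'$ of indices such that
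$$|\theta_k|>a_0:=4A(n+1)^{-1/p'}e_{(n+1)/8}(f)$$
has at most $n$ elements. If $\sum\lambda_k'^2\le m$, removing from $f^{\lambda'}$ the terms outside $S'$ changes it by at most $a_0\sqrt m$ in $L_2$, hence in $L_p$. □

## 3 Oracle inequalities

In this section, the system is reduced to $(\psi_k)_{k\in I}$, where $|I|\le N$ and $N\ge2$. The quantities $d_n$, $e_m$ and $\Phi_t$ refer to this finite system. Its span is $E$, and $P$ is the orthogonal projection onto $E$. We assume that $f\in E$ and $\sigma_k\le1$, and we set

$$\tilde f=\sum_{k\in I}x_k\psi_k,\qquad t=5\varepsilon\sqrt{\log N}.$$

We shall select an estimate with the help of a confidence set defined by linear tests. This device goes back to Nemirovski; see Juditsky and Nemirovski (2020). The point here is the choice of the tests. For $j\ge1$, let

$$U_j=\{u:\ \|u\|_1\le1,\ \|u\|_\infty\le2^j\},\qquad\|z\|_{(j)}=\sup_{u\in U_j}\langle z,u\rangle.$$

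Then $\|z\|_{(j)}=z^{**}(2^{-j})$, where $z^{**}(x)$ is the mean over $[0,x]$ of the decreasing rearrangement of $|z|$. The function $z^{**}$ is non increasing, and Hardy's inequality gives $\|z\|_p\le\|z^{**}\|_p\le p'\|z\|_p$ (see Bennett and Sharpley (1988)). Therefore, for $p\ge2$,

$$\|z\|_p\le\Big(\sum_{j\ge1}2^{-j}\|z\|_{(j)}^p\Big)^{1/p}\le C\|z\|_p.\tag{5}$$

The following covering bound is proved by the method of Zhang (2002). It matters that the net lies inside $U_j$.

**Lemma 2** *For all integers $j,\nu\ge1$, there is a set $V_{j,\nu}\subset U_j$ with at most $(2N+1)^\nu$ elements such that, for every $u\in U_j$, some $v\in V_{j,\nu}$ satisfies*

$$\max_{k\in I}|u_k-v_k|\le4A\sqrt{j/\nu}.$$

**Proof of Lemma 2:** Let $r=j+1$ and $\rho=2A\sqrt{j/\nu}$. For $a\in L_r$, put $a^\sharp=\|a\|_r^{2-r}|a|^{r-2}a$, with $0^\sharp=0$. Differentiating twice and using Hölder's inequality gives the usual smoothness inequality

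$$\tfrac12\|a+w\|_r^2\le\tfrac12\|a\|_r^2+\langle a^\sharp,w\rangle+\tfrac j2\|w\|_r^2.$$

Fix $u\in U_j$. Since $\|u\|_{r'}\le2^{j/r}\le2$, the function $H(a)=\frac12\|a\|_r^2-\langle u,a\rangle$ is bounded below by $-2$.

Start from $a=0$. As long as some $\phi\in\{\pm\psi_k:k\in I\}$ satisfies $\langle u-a^\sharp,\phi\rangle>\rho$, replace $a$ by $a+\rho\phi/(jA^2)$. Each step decreases $H$ by more than $\rho^2/(2jA^2)=2/\nu$. So the process stops after fewer than $\nu$ steps, and then $\max_k|u_k-a^\sharp_k|\le\rho$.

As $u$ varies, the final $a$ takes at most $(2N+1)^\nu$ values. For each value, we put in $V_{j,\nu}$ one function $u$ that leads to it. □

We now define a family $\mathcal V_\nu$ of test functions for each integer $\nu\geq 1$. It consists of the $\psi_k$'s, $k\in I$, and of the following functions.

- If $p\ge2$, we add the sets $V_{j,\nu}$ for $1\le j\le\nu$.
- If $p<2$, we add norming functionals, as in Yatracos (1985) and Goldenshluger (2009). For each subspace spanned by at most $\nu$ of the $\psi_k$'s, take a $1/2$-net of its $L_p$ unit sphere with at most $5^\nu$ points. For each point $h$ of the net, add a function $v$ with $\|v\|_{p'}=\langle h,v\rangle=1$.

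In both cases, $|\mathcal V_\nu|\le(10N)^\nu\le N^{5\nu}$. We set

$$\mathcal C=\big\{z\in E:\ |\langle z,v\rangle|\le\sqrt\nu\,\|Pv\|_2\ \text{ for all }\nu\ge1,\ v\in\mathcal V_\nu\big\},\qquad\mathcal K=\tilde f+t\mathcal C.$$

The set $\mathcal C$ is convex, symmetric and compact, and $|z_k|\le1$ on $\mathcal C$. Let $\Omega=\{f\in\mathcal K\}$. The Gaussian tail bound gives

$$\mathbb P(\Omega^c)\le2\sum_{\nu\ge1}N^{5\nu}N^{-25\nu/2}\le N^{-5}.$$

Every $f'\in\mathcal K$ satisfies $\|f'-f\|_p\le A\sum_{k\in I}(t+\varepsilon|\xi_k|)$. So, by the Cauchy-Schwarz inequality,

$$\mathbb E\Big[\mathbf 1_{\Omega^c}\Big(t\sqrt N+\sup_{f'\in\mathcal K}\|f'-f\|_p\Big)\Big]\le C\varepsilon/N.\tag{6}$$

The next lemma is the key step. It says that two nearly sparse elements of $\mathcal K$ are close in $L_p$, and it is where the value $p=4$ appears.

**Lemma 3** *Let $f,f'\in E$ satisfy $f-f'\in2t\mathcal C$. Suppose that $d_n(f)$, $d_n(f')$ and $t\sqrt n$ are all at most $\delta$. If $p<4$, then $\|f-f'\|_p\le C\delta$. If $p\ge4$, then*

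$$\|f-f'\|_p\le C\delta+C\sqrt{\log N}\,\big(t\delta\sqrt n\big)^{1/2}\min\big(|I|,\ n\delta^2/t^2\big)^{\frac14-\frac1p}.$$

**Proof of Lemma 3:** We may assume that $n\ge1$. Write $z=f-f'=g+h$, with $g,h\in E$, $\|g\|_p\le2\delta$ and $|h|_0\le2n$.

If $p<2$, some $v\in\mathcal V_{2n}$ satisfies $\|v\|_2\le\|v\|_{p'}=1$ and
$$\|h\|_p\le2\langle h,v\rangle=2\langle z-g,v\rangle\le4t\sqrt{2n}+4\delta.$$
This proves the claim.

Let $p\ge2$ and $R=\delta\sqrt n$. Since $|z_k|\le2t$ and $\|g\|_2\le2\delta$,

$$\sum_k|h_k|\le4tn+2\delta\sqrt{2n}\le7R.$$

In particular, $\|z\|_{(j)}\le\|g\|_{(j)}+7AR$ for all $j$.

To get a second bound, put $D_j=\min(2^j,|I|)$. Every $v\in U_j$ satisfies $\|v\|_2^2\le 2^j$ and $|v_k|\le A$, so $\|Pv\|_2\le A\sqrt{D_j}$. Take $u\in U_j$ and an integer $\nu\ge j$, and let $v\in V_{j,\nu}\subset\mathcal V_\nu$ be given by Lemma 2. Then

$$\langle z,u\rangle=\langle g,u-v\rangle+\langle z,v\rangle+\langle h,u-v\rangle\le2\|g\|_{(j)}+2At\sqrt{\nu D_j}+28AR\sqrt{j/\nu}.$$

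Let $\nu_0=(R/t)\sqrt{j/D_j}$. If $\nu_0\ge j$, the choice $\nu=\lceil\nu_0\rceil$ bounds the last two terms by $C\sqrt{tR}\,(jD_j)^{1/4}$. If $\nu_0<j$, then $R\le\sqrt{tR}\,(jD_j)^{1/4}$ and the first bound gives the same estimate. Taking the better of the two bounds, we obtain

$$\|z\|_{(j)}\le2\|g\|_{(j)}+C\sqrt{tR}\,\big(j\min(2^j,K)\big)^{1/4},\qquad K=\min(|I|,R^2/t^2)\in[1,N].$$

By (5),

$$\|z\|_p\le C\delta+C\sqrt{tR}\,\Big(\sum_{j\ge1}2^{-j}j^{p/4}\min(2^j,K)^{p/4}\Big)^{1/p}.$$

For $p<4$, the series is bounded by a constant, and $\sqrt{tR}\le\delta$. For $p\ge4$, splitting it at $2^j=K$ bounds it by $CK^{p/4-1}(\log N)^{p/4+1}$. The lemma follows. □

Our estimator is a measurable choice of

$$\hat f\in\operatorname*{argmin}_{h\in E}\Big\{\min_{f'\in\mathcal K}\|h-f'\|_p+t\sqrt{|h|_0}\Big\}.\tag{7}$$

**Theorem 1** *Let $f\in E$. If $1\le p<4$, then*

$$\mathbb E\|\hat f-f\|_p\le C\min_{n\ge0}\Big(d_n(f)+\varepsilon\sqrt{n\log N}\Big)+\frac{C\varepsilon}N.$$

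*If $p\ge4$, the same bound holds with the additional term $C\sqrt{\log N}\;t\,(\Phi_t(f)/t)^{2-4/p}$. For every $p$, we have $t\sqrt{|\hat f|_0}\le\Phi_t(f)$ on $\Omega$.*

**Proof of Theorem 1:** Let $\delta=\Phi_t(f)$ and $n=\lfloor\delta^2/t^2\rfloor$, so that $d_n(f)\le\delta$. On $\Omega$, the minimum in (7) is at most $\delta$. Hence $|\hat f|_0\le n$, and $\|\hat f-f'\|_p\le\delta$ for some $f'\in\mathcal K$. Then $d_n(f')\le\delta$ and $f-f'\in2t\mathcal C$. Lemma 3 and the triangle inequality give the required bound on $\Omega$.

In all cases, the choice $h=\tilde f$ shows that $\hat f$ is within $t\sqrt N$ of $\mathcal K$. So (6) bounds the contribution of $\Omega^c$. □

**Remark 1** *Thresholding satisfies no such inequality when $p>2$. Take $\sigma_k=1$ and $f=\varepsilon\sum_{l\le n}\varphi_l$. With the universal threshold and $N$ large, the mean of the estimate is $af$ with $a\le1/2$. Its risk is therefore at least $\|f\|_p/2\ge c\varepsilon n^{1-1/p}$, although $d_n(f)=0$.*

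For the lower bounds we use two priors. The second one is classical in sparse detection (Ingster (1997)).

**Lemma 4** *Let $M$ be a large integer. Suppose that the trigonometric coefficients of a random function $h$ are observed with independent Gaussian errors of known variances, all at least $1$. Let $\hat h$ be any estimator, possibly randomized.*

*(a) If $h=\sum_{2M<l\le4M}\omega_l\varphi_l$ with independent symmetric signs $\omega_l$, then $\mathbb P(\|\hat h-h\|_p\ge c\sqrt M)\ge c$.*

*(b) If $h=\zeta\sum_{M^2<l\le2M^2}\chi_l\varphi_l$, where $\zeta$ and the $\chi_l$'s are independent Bernoulli variables with $\mathbb E\zeta=1/2$ and $\mathbb E\chi_l=1/M$, then $\mathbb P(\|\hat h-h\|_p\ge cM^{1-2/p})\ge c$.*

**Proof of Lemma 4:** A randomized estimator can add noise, so we may take all variances equal to $1$.

(a) Draw $h'$ from the posterior, independently of $(h,\hat h)$ given the data, and let $z=h-h'$. The $2M$ coefficients of $z$ are i.i.d. and symmetric, take values in $\{0,\pm2\}$, and are non zero with a fixed positive probability. So $\mathbb E\|z\|_2^2\ge cM$ and $\mathbb E\|z\|_4^4\le CM^2$. Hölder's inequality gives $\mathbb E\|z\|_1\ge c\sqrt M$. Since $\|z\|_1\le\sqrt{8M}$, we get $\mathbb P(\|z\|_1\ge c\sqrt M)\ge c$. We conclude by the triangle inequality, because $\hat h-h$ and $\hat h-h'$ have the same law.

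(b) Let $\mathbb P_0$ and $\mathbb P_1$ be the laws given $\zeta=0$ and $\zeta=1$. All the $\varphi_l$'s involved are at least $1/\sqrt2$ on $[0,1/(12M^2)]$. So, with $\mathbb P_1$-probability tending to $1$, we have $\|h\|_p\ge2\rho$, where $\rho=cM^{1-2/p}$.

Under $\mathbb P_0$, the likelihood ratio of the data has second moment $(1+(e-1)M^{-2})^{M^2}<6$. The event $\mathcal A=\{\|\hat h\|_p\ge\rho\}$ thus satisfies $\mathbb P_1(\mathcal A)^2\le6\,\mathbb P_0(\mathcal A)$. Either $\mathbb P_0(\mathcal A)\ge1/24$ or $\mathbb P_1(\mathcal A)\le1/2$. In both cases, the error is at least $\rho$ with probability at least $c$. □

Both conclusions persist if we add to $h$ an independent random function, since it can be revealed to the statistician. They also persist if we condition the prior on an event whose probability tends to $1$.

We shall add a spike to the prior (a). Let $T_M$ be the de la Vallée Poussin kernel. Its complex Fourier coefficients lie in $[0,1]$, equal $1$ for $|l|\le M$ and vanish for $|l|\ge2M$, and $\|T_M\|_1\le3$. The function $T=(T_{4M}-T_M)/\sqrt2$ is a combination of the $\varphi_l$'s with $M<l<8M$, and its coefficients equal $1$ for $2M\le l\le4M$. By interpolation, $\|T\|_p\le CM^{1/p'}$.

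For $G\ge2$, consider
$$F=GT+h,\qquad\text{with $h$ as in (a).}\tag{8}$$
The weights $\lambda_{2l}=\omega_l/(G+\omega_l)$, $2M<l\le4M$, give $F^\lambda=h$. Therefore

$$e_m(F)\le CGM^{1/p'}\ \text{ for }m\ge8M/G^2,\qquad e_m(F)=0\ \text{ for }m\ge8M.\tag{9}$$

**Theorem 2** *Let $\sigma_k=1$ and $I=\{1,\dots,N\}$, and let $\gamma$ be given by (3). For $y\ge1$, set*
$$\Theta(y)=\Big\{f\in E:\ \inf_\lambda\mathbb E\|\hat f^\lambda-f\|_p\le y\varepsilon\Big\}.$$

*(i) The estimator (7), which does not depend on $y$, satisfies*
$$\sup_{f\in\Theta(y)}\mathbb E\|\hat f-f\|_p\le CL\,y^\gamma\varepsilon,$$
*where $L=\sqrt{\log N}$ if $p<4$ and $L=\log N$ if $p\ge4$.*

*(ii) For the trigonometric basis and $C\le y\le N^{1/4}$, the maximal risk of every estimator on $\Theta(y)$ is at least $cy^\gamma\varepsilon$.*

**Proof of Theorem 2:** (i) Let $f\in\Theta(y)$. By Proposition 1, $e_m(f)\le\varepsilon\sqrt m$ for $m=Cy^2\geq 1$. If $p\ge2$, Lemma 1 with $n=\lfloor8m\rfloor$ gives $\Phi_t(f)\le Cty$. If $p<2$, take $n=\lfloor8m^\gamma\rfloor$. Since $1-\gamma/p'=\gamma/2$, Lemma 1 gives $d_n(f)\le C\varepsilon m^{\gamma/2}$, so $\Phi_t(f)\le Cty^\gamma$. In both cases we conclude by Theorem 1.

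(ii) By scaling, we take $\varepsilon=1$.

If $p<2$, use (8) with $G=2M^{(1/p-1/2)/2}$. By (9) and Proposition 1, the best linear risk at $F$ is at most $C(GM^{1/p'}+\sqrt M/G)\le CM^{1/(2\gamma)}$. For $M=\lfloor cy^{2\gamma}\rfloor$ with $c$ small, $F$ belongs to $\Theta(y)$. Lemma 4(a) gives the lower bound $c\sqrt M\geq cy^\gamma$.

If $p\ge2$, take $M=\lfloor cy^2\rfloor$. Use the prior (a) if $p\le4$, and the prior (b) conditioned on $\sum\chi_l\le2M$ if $p>4$. Then $|h|_0\le2M$, so projection weights on the support of $h$ show that $h\in\Theta(y)$. Lemma 4 gives the result. □

**Remark 2** *For $2\le p<4$, the factor $\sqrt{\log N}$ cannot be reduced. The functions $c\varepsilon\sqrt{\log N}\,\psi_k$, $k\le N$, belong to $\Theta(C)$, and Fano's lemma shows that they cannot be estimated with a risk of smaller order than $\varepsilon\sqrt{\log N}$. Moreover, Lemma 4(b) shows that the first inequality of Theorem 1 is false for $p>4$.*

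## 4 Maxisets and arbitrary linear estimates

From now on, $(\psi_k)$ is the trigonometric basis. Constants may depend on $f$ and on all the fixed parameters.

We begin with $\sigma_k=1$. Fix $r>0$, and put $t_\varepsilon=\varepsilon\sqrt{\log(1/\varepsilon)}$ and $N=\lceil t_\varepsilon^{-r}\rceil$. Let $\hat f_\varepsilon$ be the estimator (7) computed from $x_1,\dots,x_N$.

**Theorem 3** *Let $1<p<4$ and $\sigma_k=1$. For every $s>0$, the maxiset of $(\hat f_\varepsilon)$ for the rate $t_\varepsilon^{2s/(2s+1)}$ is exactly*

$$\mathcal N_p^s\cap\mathcal B^{\alpha/r}_{p,\infty}.$$

*If $2\le p<4$, it contains $\mathcal L_p^s(\sigma)\cap\mathcal B^{\alpha/r}_{p,\infty}$.*

For $p=2$, $\mathcal N^s_2$ is the weak $l_{2/(2s+1)}$ space, and we recover the maxiset of thresholding found by Kerkyacharian and Picard (2000). For other values of $p$, Theorem 3 gives a maxiset of the same form in a basis that is not unconditional.

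**Proof of Theorem 3:** The number $t$ of section 3 is of the order of $t_\varepsilon$. The projection $P_N$ is bounded on $L_p$, uniformly in $N$, and it does not increase the number of terms. So $\Phi_t(P_Nf)$, computed in $E_N$, is at most $C\Phi_{t_\varepsilon}(f)$. By Theorem 1,

$$\mathbb E\|\hat f_\varepsilon-f\|_p\le C\Phi_{t_\varepsilon}(f)+C\inf_{h\in E_N}\|f-h\|_p+C\varepsilon.$$

This is $O(t_\varepsilon^\alpha)$ on $\mathcal N_p^s\cap\mathcal B^{\alpha/r}_{p,\infty}$.

Conversely, let $f$ belong to the maxiset, and let $u=t_\varepsilon$ be small. By Markov's inequality and the last statement of Theorem 1, some realization $h\in E_N$ of $\hat f_\varepsilon$ satisfies

$$\|f-h\|_p\le Cu^\alpha,\qquad u\sqrt{|h|_0}\le C_0\Phi_u(f).$$

The first inequality gives $f\in\mathcal B^{\alpha/r}_{p,\infty}$. Together they give $\Phi_{qu}(f)\le Cu^\alpha+qC_0\Phi_u(f)$ for $0<q<1$.

We conclude by a recursion, as in Autin, Le Pennec, Loubes and Rivoirard (2010). Fix $q$ such that $q^{1-\alpha}C_0\le1/2$. The function $\phi(u)=u^{-\alpha}\Phi_u(f)$ satisfies $\phi(qu)\le C+\phi(u)/2$ on some interval $(0,u_0]$, and it is bounded on $[qu_0,u_0]$. Hence it is bounded on $(0,u_0]$, and $f\in\mathcal N^s_p$.

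The last statement follows from Lemma 1. □

We now turn to the heteroscedastic model, for all $1\le p<\infty$. We assume that
$$c_1k^b\le\sigma_k\le c_2k^b,\qquad k\in\mathbb N^*,$$
with $b\ge0$ and $c_1,c_2>0$. We put

$$\tau=(2b+1)s-\alpha\Big(\frac1p-\frac12\Big)_+,\qquad\kappa=\frac{(1-4/p)_+}{4b+1},$$

$$\beta=\begin{cases}\dfrac{2\tau}{2\tau+2b+1}&\text{if }p<2,\\[3mm]\dfrac{2s}{2s+1}&\text{if }2\le p\le4,\\[3mm]\dfrac{2s-\kappa}{2s+1}&\text{if }p>4\text{ and }s\ge1/2,\\[3mm]\dfrac{2s(1-\kappa)}{2s(1-\kappa)+1+\kappa}&\text{if }p>4\text{ and }s<1/2.\end{cases}$$

Then $0<\beta\le\alpha$, with equality if and only if $2\le p\le4$.

**Theorem 4** *Let $1\le p<\infty$, $s>0$ and $b\ge0$.*

*(i) There are a procedure and a number $a>0$ such that the maxiset of this procedure for the rate $\varepsilon^\beta\log^a(1/\varepsilon)$ contains $\mathcal L_p^s(\sigma)\cap\mathcal B_p^+$.*

*(ii) If $\beta'>\beta$, no procedure has a maxiset for the rate $\varepsilon^{\beta'}$ that contains $\mathcal L_p^s(\sigma)\cap\mathcal B_p^+$.*

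*In particular, on $\mathcal B_p^+$ and up to a logarithmic factor, one procedure can outperform all linear procedures if and only if $2\le p\le4$.*

**Proof of Theorem 4(i):** Here $\lesssim$ hides a constant and a power of $\log(1/\varepsilon)$. The power does not depend on $f$.

Let $J=\lceil\log^2(1/\varepsilon)\rceil$. We estimate by $0$ the coefficients of index at least $2^{J+1}$. For $f\in\mathcal B_p^+$, this costs $O(\varepsilon)$. It remains to reach the risk $\lesssim\varepsilon^\beta$ on each block $I=\{B\le k<2B\}$, for $B=1,2,4,\dots,2^J$.

Let $f_B$ be the projection of $f$ on such a block. This projection has norm at most $CJ$ and commutes with the weights. So, within the block,

$$e_m(f_B)\lesssim(B^{2b}m)^{-s},\qquad m>0.\tag{10}$$

We apply section 3 with the noise level $c_2(2B)^b\varepsilon$ and $N=\lceil2^{(b+1)J}\rceil$. Then $t$ is of order $\varepsilon B^b\sqrt J$. For a number $\mu$ chosen below, let $n=\lfloor\mu B^{-2b}\rfloor$, so that $t\sqrt n\lesssim\varepsilon\sqrt\mu$. We estimate $f_B$ by a minimizer of $d_n$ over $\mathcal K$. By (6), the event $\Omega^c$ contributes $O(\varepsilon)$. On $\Omega$, Lemma 3 applies with any $\delta\ge\max(d_n(f_B),t\sqrt n)$.

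*Case $p<2$.* Let $\tau_0=\tau-2bs$, which lies in $(0,s)$. Lemma 1 with $m=(n+1)^{\tau_0/s}$, together with (10), gives
$$d_n(f_B)\lesssim B^{-2bs}(n+1)^{-\tau_0}.$$
Take $B_0=\varepsilon^{-1/(\tau+b+1/2)}$ and $\mu=B_0^{2b+1}$, so that $\varepsilon\sqrt\mu=B_0^{-\tau}=\varepsilon^\beta$. If $B\le B_0$, then $n\ge B$ and $d_n(f_B)=0$. If $B>B_0$, then
$$d_n(f_B)\lesssim B_0^{-\tau}(B_0/B)^{2b(s-\tau_0)}\le\varepsilon^\beta.$$
Lemma 3 gives the result.

*Case $p\ge2$.* By Lemma 1 and (10), $d_n(f_B)\lesssim\mu^{-s}$. We may therefore take $\delta\lesssim\mu^{-s}$ whenever $\mu\le\varepsilon^{-2/(2s+1)}$. Put $X=\mu^{1/2-s}/\varepsilon$. Then $t\delta\sqrt n\lesssim\varepsilon^2X$, and
$$\min(B,n\delta^2/t^2)\lesssim\min(B,X^2B^{-4b})\le X^{2/(4b+1)}.$$
By Lemma 3, the error on $\Omega$ is
$$\lesssim\mu^{-s}+\varepsilon X^{(1+\kappa)/2}.$$
If $p\le4$ or $s\ge1/2$, take $\mu=\varepsilon^{-2/(2s+1)}$. Then $X=\mu$ and the bound is $\lesssim\varepsilon^\beta$. Otherwise take $\mu=\varepsilon^{-\beta/s}$, which makes both terms equal to $\varepsilon^\beta$. □

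**Proof of Theorem 4(ii):** Here $M$ is a large integer, and $\lesssim$ and $\approx$ hide constants and powers of $\log M$.

*Step 1: one block.* We construct numbers $B,D,Q$ and a random cosine polynomial $F$, with frequencies in $(B,8B)$, having two properties. First,

$$\|F\|_p\lesssim D,\qquad\sup_{m>0}m^se_m(F)\lesssim Q.\tag{11}$$

Second, when the noise variances are at least $1$, every estimator of $F$ has an error at least $cD$ with probability at least $c$. In each case below, the second property follows from Lemma 4 and the comment after its proof.

If $p<2$, take $F$ as in (8) with $G=2M^{(1/p-1/2)/(2s+1)}$. Then $\|F\|_p\le C\sqrt M$. Using this bound for $m<8M/G^2$ and (9) otherwise, we obtain (11) with
$$B=M,\qquad D=\sqrt M,\qquad Q=M^{s+1/2-\alpha(1/p-1/2)}.$$

If $2\le p\le4$, take the prior (a) conditioned on $\|h\|_p\le\sqrt M\log M$. By (4), this event has probability tending to $1$. Then (11) holds with $B=M$, $D=\sqrt M$ and $Q=M^{s+1/2}$.

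If $p>4$, we add to the prior (b) an auxiliary function whose coefficients allow a linear estimate to reproduce the peak of $h$. Let $B=M^2$, $m_0=M^{4/p}$ and $D=M/\sqrt{m_0}=M^{1-2/p}$. All the sums below are over $B<l\le2B$. Let the $Y_l$'s be uniform on $[0,B]$ and the $\omega_l$'s be symmetric signs, all independent and independent of $h$. We set

$$w_l=\frac{2M\,\mathbf 1_{Y_l\le M}}{\max(Y_l,m_0)},\qquad F=\sum_l(w_l\omega_l+\zeta\chi_l)\varphi_l,$$

and, for $m_0\le m\le M$,

$$S_m=\{l:Y_l\le m\},\qquad F^{(m)}=\sum_{l\in S_m}\Big(w_l\omega_l+\frac{\zeta M}m\Big)\varphi_l.$$

On $S_m$, we have $w_l\ge2M/m\ge2$. So the coefficient of $F$ has modulus at least $w_l/2$, and that of $F^{(m)}$ at most $3w_l/2$. Hence $F^{(m)}=F^\lambda$ for weights with $\sum\lambda_k^2\le9|S_m|$.

Given $\zeta$, the coefficients of $F-F^{(m)}$ are independent and centered, and their variances sum to at most
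$$\int_m^\infty\frac{4M^2}{y^2}\,dy+M+\frac{M^2}m\le\frac{6M^2}m.$$
Similarly, the variances of the coefficients of $F$ sum to at most $9M^2/m_0$. The conditional mean $\zeta M^{-1}\sum_l\varphi_l$ of $F$ has $L_2$-norm at most $1$ and $L_\infty$-norm at most $\sqrt2M$, so its $L_p$-norm is at most $\sqrt2D$. Using (4), we get

$$\mathbb E\|F-F^{(m)}\|_p\le\frac{CM}{\sqrt m},\qquad\mathbb E|S_m|=m,\qquad\mathbb E\|F\|_p\le CD,\qquad\mathbb E|F|_0\le2M.$$

Consider these variables for the $O(\log M)$ values $m=2^im_0\le M$, $i\ge 0$. By Markov's inequality, with probability tending to $1$, none of them exceeds $\ell=\log^2M$ times the stated bound. We condition on this event. Then $\|F\|_p\le C\ell D$ and $e_{2\ell M}(F)=0$, and $e_{9\ell m}(F)\le C\ell M/\sqrt m$ for all these values of $m$. Since $e_m(F)$ is non increasing in $m$ and at most $\|F\|_p$, (11) holds with
$$Q=M\max\big(M^{s-1/2},\ m_0^{s-1/2}\big).$$

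*Step 2: summing the blocks.* For all large $j$, let $F_j$ be given by Step 1 with $M=8^j$, independently in $j$. Let $B_j,D_j,Q_j$ be the corresponding numbers. The frequency ranges $(B_j,8B_j)$ are disjoint. With a large constant $C_1$, we set

$$a_j=\frac{j^{-C_1}B_j^{-2bs}}{Q_j},\qquad\varepsilon_j=\frac{a_j}{c_1B_j^b},\qquad f=\sum_ja_jF_j.$$

We first check that

$$a_jD_j\approx\varepsilon_j^\beta.\tag{12}$$

If $p\le4$, this holds because $a_jD_j\approx M^{-\tau}$ and $\varepsilon_j\approx M^{-\tau-b-1/2}$. If $p>4$, put $X=M^{4b+1}$. Then $a_jD_j\approx\varepsilon_jX^{(1+\kappa)/2}$, and
$$\varepsilon_j\approx X^{-s-1/2}\ \text{ if }s\ge1/2,\qquad\varepsilon_j\approx X^{-s(1-\kappa)-(1+\kappa)/2}\ \text{ if }s<1/2.$$
This gives (12) again.

By (11) and (12), $\|a_jF_j\|_p$ decreases geometrically, so $f\in\mathcal B_p^+$. Moreover, for $C_1$ large enough, (11) gives $e_m^\sigma(a_jF_j)\le Cj^{-2s-2}m^{-s}$ for all $m>0$. The weights on different blocks can be chosen separately. Therefore

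$$e^\sigma_m(f)\le\sum_je^\sigma_{m/(2j^2)}(a_jF_j)\le Cm^{-s},$$

and every realization of $f$ belongs to $\mathcal L^s_p(\sigma)\cap\mathcal B_p^+$.

*Step 3: conclusion.* Let $(\hat f_\varepsilon)$ be any procedure, and let $\Pi_j$ be the projection onto the frequencies in $(B_j,8B_j)$. Its norm is at most $Cj$. At the noise level $\varepsilon_j$, the variables $x_k/a_j$ of this block are the coefficients of $F_j$, observed with variances at least $1$. The other observations are independent of this block. So $\Pi_j\hat f_{\varepsilon_j}/a_j$ is a randomized estimator of $F_j$. By Step 1, under the joint law of $f$ and the data,

$$\mathbb P\big(\|\hat f_{\varepsilon_j}-f\|_p\ge ca_jD_j/j\big)\ge c\qquad\text{for all large }j.$$

Suppose that every realization of $f$ belongs to the maxiset for the rate $\varepsilon^{\beta'}$, with $\beta'>\beta$. By (12) and Markov's inequality, the conditional probability of this event given $f$ tends to $0$. Dominated convergence then yields a contradiction. Theorem 4 is proved. □

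**Remark 3** *The logarithmic factors in Theorem 4, and in Theorem 2 outside the range $2\le p<4$, have not been optimized. The estimator (7) requires an exhaustive search, and we do not know whether Theorem 1 can be achieved in polynomial time for $2<p<4$.*
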